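# Horizon-Free Learning for Markov Games without Self-Play: One-Signed Rewards and Within-Episode Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Li & Yang (2023) give horizon-independent sample bounds for tabular, time-homogeneous, zero-sum Markov games under *expected boundedness*: rewards may have either sign, and their absolute values have a bounded expected sum. Their learner controls both players. We ask how much of this survives against an arbitrary opponent whose actions are observed, with the Nash value as the benchmark.

Suppose that all mean rewards have the same known sign and that the learner may update its policy within an episode. We obtain expected regret $\tilde O(S\sqrt{ABK}+C_*)$ over $K$ episodes, with no dependence on the horizon $H$. Here $S$ is the number of states, and $A,B$ are the numbers of actions. The constant $C_*$ depends only on $S,A,B$, but we do not show that it is polynomial. A second tuning gives the fully polynomial bound $\tilde O(S^{8/3}(AB)^{4/3}K^{2/3})$.

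Two examples show that neither hypothesis can be dropped. With rewards of both signs, every learner has worst-case regret $\Omega(\min\{K,S\log\log H\})$. With nonnegative rewards, the same holds for learners that announce one Markov policy per episode. Our results are statistical, and we make no claim about running time.

## 1. Introduction

Jiang & Agarwal (2018) asked whether a long horizon makes reinforcement learning harder once the total reward is normalized. For time-homogeneous tabular Markov decision processes (MDPs), the number of episodes need not depend on $H$ at all (Li et al., 2022; Zhang et al., 2022; Zhou et al., 2026). Li & Yang (2023) carry this program to noisy rewards of either sign and to two-player zero-sum games.

Their method begins with a reward-free phase in which the two players cooperate to collect samples. A real opponent need not cooperate. It can allow a joint action to be played ten times in one episode, a thousand times in the next, and so on, while an optimistic learner pays for each of the $\log H$ scales. Does horizon-free learning require self-play?

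The answer depends on the signs of the rewards, a feature that Li & Yang relax for convenience. All results below assume expected boundedness and observed opponent actions, and concern expected regret relative to the Nash value.

1. **Self-play is unnecessary for one-signed mean rewards.** This is our main result (Theorem 6.1). A learner that updates within episodes has horizon-free regret against every opponent. Its leading term corresponds to the $S^2AB/\epsilon^2$ term of Li & Yang, and it needs no reward-free phase.
2. **The result does not extend to all expected-bounded rewards.** With both signs, eight states suffice to force regret $\Omega(\min\{K,\log\log H\})$ on every learner. The opponent uses one fixed minimax policy (Theorem 6.2).
3. **The result does not extend to learners that rarely update.** If the opponent sees each Markov policy that the learner adopts, horizon-free sublinear regret needs $\Omega(\log\log H)$ policy changes within an episode, even for nonnegative rewards (Theorem 6.3).

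*Table 1. Episodes needed for small accuracy $\epsilon$. The first two rows concern outputting an $\epsilon$-optimal policy or policy pair. The last three concern average regret $\epsilon$, since an opponent can keep parts of the game hidden forever.*

| Source | Setting | Episodes |
|---|---|---|
| Zhou et al. (2026) | MDP, nonnegative totally bounded rewards | $\tilde O\big(\frac{SA}{\epsilon^2}+\frac{S^8A^3}{\epsilon}\big)$ |
| Li & Yang (2023) | Game, self-play | $\tilde O\big(\frac{S^2AB}{\epsilon^2}+\frac{S^9A^3B^3}{\epsilon}\big)$ |
| Theorem 6.1 | Any opponent, one sign, within-episode updates | $\tilde O\big(\min\big\{\frac{S^2AB}{\epsilon^2}+\frac{C_*}{\epsilon},\frac{S^8A^4B^4}{\epsilon^3}\big\}\big)$ |
| Theorem 6.2 | Any opponent, both signs, any learner | $\Omega\big(\frac{S\log\log H}{\epsilon}\big)$ |
| Theorem 6.3 | Any opponent, one sign, one announced Markov policy per episode | $\Omega\big(\frac{S\log\log H}{\epsilon}\big)$ |

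### 1.1. Related Work

**Dependence on horizon.** Wang et al. (2020) and Zhang et al. (2021) reduced the dependence on $H$ in MDPs to logarithmic factors, and the works above removed it. We borrow the deletion of rarely seen transitions from Zhang et al. (2022), and the analysis in total expectation from Li & Yang (2023). Inequality (5) adapts the total-deviation argument of Zhou et al. (2026), who also show that slightly shortening an MDP's horizon costs little. Chen (2026) stores information in the remaining time to prove a lower bound for MDPs. Our first example also uses the remaining time as memory.

**Games against an opponent.** Competing with the value of an unknown game is studied by Brafman & Tennenholtz (2002), Wei et al. (2017) and Xie et al. (2020). Tian et al. (2021) and Liu et al. (2026) treat unobserved opponent actions, and the latter also select among candidate value functions state by state. To our knowledge, the published guarantees in this line all grow with the horizon or an analogous time parameter.

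**Tools.** Maximizing value minus a data-dependent penalty goes back to Kumar & Becker (1982). Replacing a deadline by memoryless phases is familiar from option pricing (Carr, 1998). Algebraic methods for stochastic games originate with Bewley & Kohlberg (1976), and our dominant-monomial argument is in the spirit of Bergman (1971). Our examples modify the hide-or-run game (see de Alfaro et al., 2007).

## 2. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. The norm $\|\cdot\|$ is the sup norm, $\operatorname{clip}$ is projection onto $[0,1]$, and $\operatorname{val}$ is the value of a matrix game. The symbols $c,C$ denote positive absolute constants, and $C_*$ denotes constants depending only on $S,A,B$. They may change from line to line. The notation $\tilde O$ never hides $H$.

**Markov game.** A game has $S$ states, $A$ actions for the max-player, $B$ actions for the min-player, horizon $H$ and initial state $s_0$. Playing the triple $x=(s,a,b)$ produces a reward in $[-1,1]$ and a next state. Their unknown law depends only on $x$. We write $V_h^*(s)$ for the Nash value from state $s$ at step $h$.

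**Regret.** The learner is the max-player and knows $S,A,B,H,K$. At each step the players act simultaneously. The learner then observes the opponent's action, the reward and the next state. Unless stated otherwise, its next action may depend on everything it has seen. The opponent may know the game, the algorithm and the entire past. We define

$$\mathrm{Regret}(K)=K\,V_1^*(s_0)-\mathbb E\sum_{k=1}^K\sum_{h=1}^H r_h^k .$$

A learner is *$J$-limited* if it always follows a Markov policy that it has announced to the opponent, and makes at most $J$ announcements per episode. The first is at the start of the episode, and the others may be timed adaptively. Markov policies may be randomized and step-dependent.

Throughout, we set

$$X=SAB,\qquad d=3S^2AB,\qquad \iota=\lceil\ln(8dK)\rceil .$$

## 3. Reward Assumption

A state is *$h$-reachable* if some policy pair visits it at step $h$ with positive probability.

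**Assumption 3.1 (Expected boundedness; Li & Yang, 2023).** For every $h$, every $h$-reachable state $s$ and every policy pair, $\mathbb E[\sum_{t=h}^H|r_t|\mid s_h=s]\le1$.

By dynamic programming, it makes no difference whether these policies are Markov or history-dependent.

**Assumption 3.2 (One sign).** Either every triple has nonnegative mean reward, in which case we set $v_0=0$, or every triple has nonpositive mean reward, in which case we set $v_0=1$. The learner knows $v_0$.

Assumption 3.2 allows noise of either sign. Together, the assumptions cover either player in any game whose rewards are nonnegative and sum to at most one. They imply that, after any history and under any continuation,

$$v_0+\mathbb E[\text{remaining reward of the episode}]\in[0,1]. \tag{1}$$

## 4. Technical Overview

A standard optimistic algorithm adds a bonus of order $1/N_x$ to a triple visited $N_x$ times, to account for transitions it has not seen. These bonuses can sum to order $\log H$.

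Our learner treats the bonus vector as something it must buy. At each step it chooses the vector that maximizes the value of its *current* state minus a price. The full bonus is cheap, so little optimism is lost. Prices rise with the counts. If the learner buys a large bonus on $x$, the same purchase was cheaper before $N_x$ last doubled, so the maximized objective must have fallen since then. This objective is bounded, and it is monotone while the confidence sets stay fixed. Large purchases are therefore rare.

With a deadline there is one objective for each of the $H$ steps, and they could fall one at a time. We therefore replace the deadline by a random clock whose number of phases is bounded independently of $H$. This is where the sign matters: under Assumption 3.2, a small relative change in the horizon barely changes the value.

These ideas give the $K^{2/3}$ bound. For the $\sqrt K$ bound, we use the fact that the value of one phase is a piecewise algebraic function of the bonus. Along any path of increasing counts, such a function is sensitive to a given coordinate at only logarithmically many scales.

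With both signs, the horizon cannot be blurred. In our first example the learner must commit at the right distance from the deadline. A wrong choice reveals only the direction of the error, so the learner faces a binary search over about $\log H/\log\log H$ scales.

## 5. Algorithm

The algorithm has one parameter, $\beta\in[1/(X\sqrt K),1]$.

### 5.1. Confidence Set

The learner rounds each reward $r$ to $\sigma=\operatorname{sign}(r)$ with probability $|r|$, and to $\sigma=0$ otherwise. This preserves both $\mathbb Er$ and $\mathbb E|r|$. An *edge* is a tuple $e=(x,\sigma,s')$, and $p_e$ is its probability given $x$. There are $d$ edges.

Let $n_0=144\iota$. Each edge has an interval $I_e$ and a width $\omega_e$, initially $I_e=\{0\}$ and $\omega_e=1$. The *milestones* are the numbers $2^\ell n_0$ for $\ell=0,\dots,20\iota$. When the count of $e$ reaches a milestone $n=2^\ell n_0$ on the $T$-th visit to $x$, we set

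$$\omega_e=2^{-\ell/2},\qquad I_e=\frac nT\,[\,1-\omega_e/3,\ 1+\omega_e/3\,].$$

Let $\mathcal Q_x$ be the set of vectors $q$, indexed by the edges of $x$, with $q_e\in I_e$ and $\sum_e q_e\le1$. Let $N_x$ be the largest power of two not exceeding one plus the number of past visits to $x$.

### 5.2. Random Clock

Let $\eta=\beta/6$ and $m=\lceil576\iota/\beta^2\rceil$. Set $\kappa=(1+\eta)m/H$ if $v_0=0$, and $\kappa=(1-\eta)m/H$ if $v_0=1$. If $H\le2m$, use $m=H$ and $\kappa=1$ instead.

The clock starts each episode at $m$. After each step it decreases by one with probability $\kappa$, independently of everything else, until it reaches zero.

### 5.3. Priced Bonuses

For a bonus vector $\theta\in[0,\infty)^X$ and $v\in[0,1]^S$, define

$$(\mathcal T^\theta v)(s)=\operatorname{clip}\ \operatorname{val}_{a,b}\Big[\theta_x+\max_{q\in\mathcal Q_x}\sum_{e=(x,\sigma,s')}q_e\big(\sigma+v(s')\big)\Big],\qquad x=(s,a,b). \tag{2}$$

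Let $\mathcal J^\theta u$ be the unique fixed point of the contraction $v\mapsto\mathcal T^\theta((1-\kappa)v+\kappa u)$. The values with $i$ phases left are $V_0^\theta\equiv v_0$ and $V_i^\theta=\mathcal J^\theta V_{i-1}^\theta$.

With $\Gamma=12Sn_0$ and $\varphi(y)=\beta\sqrt y+(y-1)^+$, define

$$\Phi(s,i)=\max_{\theta\ge0}\Big[V_i^\theta(s)-\sum_x\varphi(\theta_xN_x/\Gamma)\Big]. \tag{3}$$

We call the sum the *price* of $\theta$. Comparison with $\theta=0$ shows that $\Phi\in[0,1]$ and that every maximizer has $\theta_xN_x/\Gamma\le2$. Ties are broken by a fixed rule. If some $\mathcal Q_x$ is empty, we set $\Phi\equiv0$ and $\theta=0$.

**Algorithm 1 (Priced optimism).** At each step, with state $s$ and clock $i$:

1. Find the maximizer $\theta$ of (3).
2. Play a maximin mixed action of the matrix in (2), with $v=(1-\kappa)V_i^\theta+\kappa V_{i-1}^\theta$. If $i=0$ or some $\mathcal Q_x$ is empty, play a fixed action instead.
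3. Update the counts, the intervals and the clock.

## 6. Theoretical Guarantee

**Theorem 6.1.** *Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies the following for all $H,K$ and every opponent.*

*(a) With $\beta=1/(X\sqrt K)$,*
$$\mathrm{Regret}(K)\le C\,S\sqrt{ABK}\,\iota+C_*\,\iota^3 .$$

*(b) With $\beta=\min\{1,\iota(S^5AB/K)^{1/3}\}$,*
$$\mathrm{Regret}(K)\le C\,S^{8/3}(AB)^{4/3}K^{2/3}\,\iota .$$

The exponent of $K$ in (a) is optimal, since two-armed bandits already require regret $\Omega(\sqrt K)$ (Auer et al., 2002).

The next two theorems hold for $A\ge2$, $B\ge3$, all $K$, and all $H$ above an absolute constant.

**Theorem 6.2 (Both signs).** *Let $S\ge8$. For every learner there are a game and a fixed Markov minimax policy of the opponent such that*
$$\mathrm{Regret}(K)\ge c\min\{K,\ S\log\log H\}.$$
*The rewards are deterministic and satisfy $\sum_h|r_h|\le1$ on every trajectory.*

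**Theorem 6.3 (Few updates).** *Let $S\ge4$. For every $J$-limited learner there are a game and an opponent such that*
$$\mathrm{Regret}(K)\ge c\min\{K,\ S\lfloor c\log\log H/J\rfloor\}.$$
*The rewards are deterministic and nonnegative, and sum to at most one on every trajectory.*

Both lower bounds are proved in Appendix D. Theorem 6.1 follows from three lemmas, which hold for every admissible $\beta$.

Number the steps of the whole run by $t$. Let $x_t$ be the triple played, $\theta^t$ the maximizer used, and $\Phi_t$ the function (3) before step $t$. Define

$$\mathrm{Cost}=\sum_t\big(\theta^t_{x_t}+\|\Phi_{t+1}-\Phi_t\|\big).$$

**Lemma 6.4.** *Under Assumptions 3.1 and 3.2, if $\mathrm{Cost}\le W$ on every run, then*
$$\mathrm{Regret}(K)\le2\beta XK+C\big(\iota\sqrt{dK}+d\iota^2+W\big).$$

**Lemma 6.5.** *On every run, $\mathrm{Cost}\le CS^6A^2B^2\iota^3/\beta^2$.*

**Lemma 6.6.** *On every run, $\mathrm{Cost}\le C_*\iota^3$.*

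*Proof of Theorem 6.1.* Part (a) follows from Lemmas 6.4 and 6.6. In part (b), if $\beta=1$ then the claimed bound is at least $K$, and $\mathrm{Regret}(K)\le K$ by (1). Otherwise, substitute $\beta$ into Lemmas 6.4 and 6.5. Both $\beta XK$ and $W$ have the claimed order, and they dominate the other terms. ∎

## 7. Conclusion

Under expected boundedness, horizon-free learning against an observed opponent is possible when the mean rewards have one sign and the learner updates within episodes. Dropping either condition brings the horizon back. We have not obtained $\sqrt K$ regret and polynomial dependence on $S,A,B$ in the same horizon-free bound. We also leave open the optimal dependence on $S,A,B$ and the existence of an efficient algorithm.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Bergman, G. The logarithmic limit-set of an algebraic variety. *Trans. AMS*, 1971.

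Bewley, T. and Kohlberg, E. The asymptotic theory of stochastic games. *Math. Oper. Res.*, 1976.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Brafman, R. and Tennenholtz, M. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

Carr, P. Randomization and the American put. *Rev. Financ. Stud.*, 1998.

Chen, Y. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.

de Alfaro, L., Henzinger, T., and Kupferman, O. Concurrent reachability games. *Theor. Comput. Sci.*, 2007.

Janson, S. Tail bounds for sums of geometric and exponential variables. *Stat. Probab. Lett.*, 2018.

Jiang, N. and Agarwal, A. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.

Kumar, P. R. and Becker, A. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Autom. Control*, 1982.

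Li, S. and Yang, L. F. Horizon-free learning for Markov decision processes and games: Stochastically bounded rewards and improved bounds. *ICML*, 2023.

Li, Y., Wang, R., and Yang, L. F. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS 2021*, 2022.

Liu, J., Luo, H., Ratliff, L., and Zhang, Z. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

Tian, Y., Wang, Y., Yu, T., and Sra, S. Online learning in unknown Markov games. *ICML*, 2021.

Tucker, A. W. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.

Wang, R., Du, S., Yang, L. F., and Kakade, S. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.

Wei, C.-Y., Hong, Y.-T., and Lu, C.-J. Online reinforcement learning in stochastic games. *NeurIPS*, 2017.

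Xie, Q., Chen, Y., Wang, Z., and Yang, Z. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*, 2020.

Zhang, Z., Ji, X., and Du, S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

Zhang, Z., Ji, X., and Du, S. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.

Zhou, R., Zhang, Z., Fazel, M., and Du, S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A. Technical Lemmas

**Lemma A.1 (Janson, 2018).** *Let $T$ be the number of independent trials, each with success probability $p>0$, needed for $n$ successes. For $\gamma\in(0,1)$,*
$$\mathbb P(|pT/n-1|>\gamma)\le2e^{-n\gamma^2/4}.$$

Janson bounds each tail at $\lambda n/p$ by $e^{-n(\lambda-1-\ln\lambda)}$. The stated form follows because $\lambda-1-\ln\lambda\ge(\lambda-1)^2/4$ on $(0,2]$.

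**Lemma A.2 (Tucker, 1956).** *For every subspace $L\subseteq\mathbb R^n$ there are nonnegative vectors $\gamma\in L$ and $w\in L^\perp$ such that every coordinate of $\gamma+w$ is positive.*

Call a map $F:[0,1]^S\to[0,1]^S$ *regular* if $\|(Fu-Fv)^+\|\le\|(u-v)^+\|$ for all $u,v$. A regular map is monotone and nonexpansive.

The map $\mathcal T^\theta$ is regular because each $q$ is nonnegative with total mass at most one. So is $\mathcal J^\theta$, because $\alpha=\|(\mathcal J^\theta u-\mathcal J^\theta v)^+\|$ satisfies $\alpha\le(1-\kappa)\alpha+\kappa\|(u-v)^+\|$. Fixed-point iteration shows that $\mathcal J^\theta$ is nondecreasing and $(1/\kappa)$-Lipschitz in $\theta$.

**Lemma A.3.** *Let $F$ be regular, let $u_0\equiv0$ or $u_0\equiv1$, and let $u_i=Fu_{i-1}$. Then $\|u_i-u_{i-1}\|\le S/i$.*

*Proof.* The sequence starts at the least or greatest element of the cube, so it is monotone. Hence the norms of its increments sum to at most $S$. These norms are nonincreasing because $F$ is nonexpansive. ∎

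## B. Proof of Lemma 6.4

**Valid steps.** Call a step *valid* if, just before it,

- every edge that has reached a milestone has $p_e\in I_e$, and
- every other edge has $p_eN_x\le2n_0$.

The outcomes of successive visits to $x$ are i.i.d. Apply Lemma A.1 with $\gamma=2^{-\ell/2}/3$ to each milestone $2^\ell n_0$ of each edge with $p_e>0$. Each application fails with probability at most $2e^{-4\iota}$. Before an edge's first milestone, $N_x$ is at most the index of the visit that produces its $n_0$-th occurrence. Hence all steps are valid except with probability $2d(20\iota+1)e^{-4\iota}\le1/K$.

At a valid step, every $q\in\mathcal Q_x$ satisfies $|q_e-p_e|\le\omega_ep_e$ for all edges of $x$.

**The clock.** Let $L$ be the number of steps the clock needs to reach zero, continuing it beyond step $H$ if necessary. By Lemma A.1, except with probability $1/K$,

$$L\in[(1-3\eta)H,H]\ \text{ if }v_0=0,\qquad L\in[H,(1+3\eta)H]\ \text{ if }v_0=1.$$

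We call the exception a *clock failure*. It cannot occur when $m=H$ and $\kappa=1$.

**Optimism.** Let $\mathcal T$ be the true Shapley operator followed by $\operatorname{clip}$. It is regular. Put $f_0\equiv v_0$ and $f_n=\mathcal Tf_{n-1}$. By (1) and backward induction, $f_{H-h+1}(s)=v_0+V_h^*(s)$ for every $h$-reachable $s$. By Lemma A.3, $\|f_n-f_H\|\le6\eta S=\beta S$ whenever $|n-H|\le3\eta H$.

At a valid step, take $\theta_x=\Gamma/N_x$ for all $x$. The price of this vector is $\beta X$. Deleting from $p$ the edges that have reached no milestone gives a member of $\mathcal Q_x$. The deleted edges have total mass at most $6Sn_0/N_x$, and each has payoff at most 2. The bonus covers this loss, so $\mathcal T^\theta\ge\mathcal T$.

Let $\alpha(i,n)=\|(f_n-V_i^\theta)^+\|\le1$. Regularity gives, for $i,n\ge1$,

$$\alpha(i,n)\le(1-\kappa)\,\alpha(i,n-1)+\kappa\,\alpha(i-1,n-1).$$

We unroll this recursion in the two cases.

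- If $v_0=0$, then $\alpha(\cdot,0)=0$, so $\alpha(m,n)\le\mathbb P(L<n)$. Take $n=\lceil(1-3\eta)H\rceil$.
- If $v_0=1$, then $\alpha(0,\cdot)=0$, so $\alpha(m,n)\le\mathbb P(L>n)$. Take $n=\lfloor(1+3\eta)H\rfloor$.

In both cases $\alpha(m,n)\le1/K$. Therefore, at a valid step,

$$\Phi(s_0,m)\ge v_0+V_1^*(s_0)-2\beta X-1/K .$$

**One step.** Suppose step $t$ moves the state and clock from $(s,i)$ to $(s',i')$ along the edge $e_t$, with rounded reward $\sigma_t$. Define

$$Y_t=\Phi_t(s,i),\qquad \Delta_t=\Phi_t(s',i')-Y_t,\qquad D_t=\sigma_t+\Delta_t,\qquad \xi_t=\theta^t_{x_t}+\omega_{e_t}|D_t|,$$

where the width is taken before the update.

Call the step *active* if it is valid, $i>0$, $Y_t>0$, and all earlier steps of its episode are active. This is determined by the past. We write $\mathbb E_t$ for expectation given the past.

At an active step, $V_i^\theta(s)\ge Y_t>0$ for $\theta=\theta^t$, so clipping has not increased this value. Let $q$ attain the inner maximum in (2) for each $x$. The learner plays a maximin action and $\sum_eq_e\le1$. Hence, for every opponent action $b$,

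$$0\le\mathbb E_a\Big[\theta_x+\sum_{e=(x,\sigma,s')}q_e\,\mathbb E_{i'}\big(\sigma+V_{i'}^\theta(s')-V_i^\theta(s)\big)\Big].$$

The vector $\theta$ is optimal in (3) at $(s,i)$, and it is available at the same price at $(s',i')$. Thus $V_{i'}^\theta(s')-V_i^\theta(s)\le\Phi_t(s',i')-\Phi_t(s,i)$. Making this substitution and then replacing $q_e$ by $p_e$ gives

$$\mathbb E_tD_t\ge-\mathbb E_t\xi_t . \tag{4}$$

**One episode.** Consider the first inactive step of an episode, or the end of the episode if all steps are active. Suppose there is no invalid step and no clock failure. Then either the current value of $\Phi$ is zero, or $v_0=1$ and the episode is over. In both cases the current value of $\Phi$ is at most the quantity in (1). On the remaining event, it exceeds that quantity by at most one.

From now on, sums run over the active steps of all episodes. Let $\Xi=\mathbb E\sum\xi_t$. Telescoping (4) within each episode, paying for the changes of $\Phi$, and using optimism gives

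$$\mathrm{Regret}(K)\le2\beta XK+4+\Xi+W .$$

**Bounding $\Xi$.** Put $G=K+W+\Xi$. Assumption 3.1 gives $\mathbb E\sum|\sigma_t|\le K$, and telescoping gives $\sum\Delta_t\le K+W$. By (4), the negative part of $\mathbb E_t\Delta_t$ is at most $\mathbb E_t(\xi_t+|\sigma_t|)$. Therefore

$$\mathbb E\sum|\mathbb E_t\Delta_t|\le K+W+2(\Xi+K)\le3G .$$

The identity $\Delta_t^2=(Y_t+\Delta_t)^2-Y_t^2-2Y_t\Delta_t$ now gives $\mathbb E\sum\Delta_t^2\le K+2W+6G\le8G$. Hence $\mathbb E\sum D_t^2\le18G$.

We also need a bound on absolute increments. Let $S'=S(m+1)$, and define $g_t(y)=\sum_{(s,i)}|y-\Phi_t(s,i)|\in[0,S']$ for $y\in[0,1]$. When $y$ moves from $Y_t$ to $Y_t+\Delta_t$, the term of the current pair increases by $|\Delta_t|$. Jensen's inequality for the other terms gives

$$\mathbb E_t\,g_t(Y_t+\Delta_t)-g_t(Y_t)\ge\mathbb E_t|\Delta_t|-S'|\mathbb E_t\Delta_t| .$$

Updating $\Phi$ changes $g_t(Y_t+\Delta_t)$ by at most $2S'\|\Phi_{t+1}-\Phi_t\|$. Telescoping therefore yields

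$$\mathbb E\sum|D_t|\le K+S'(K+2W+3G)\le6S'G. \tag{5}$$

Now split the steps according to whether $e_t$ had already reached its last milestone.

- Over the steps where it had not, $\sum\omega_{e_t}^2\le dn_0(20\iota+1)$. By Cauchy–Schwarz, they contribute at most $C\iota\sqrt{dG}$ to $\mathbb E\sum\omega_{e_t}|D_t|$.
- At the other steps, $\omega_{e_t}=2^{-10\iota}\le(8dK)^{-6}$. Since $S'\le1200S\iota X^2K$, inequality (5) bounds their contribution by $G/(24K)$.

Thus $\Xi\le W+C\iota\sqrt{dG}+G/(24K)$. Since $\Xi$ is finite, solving gives $\Xi\le C(\iota\sqrt{dK}+d\iota^2+W)$. ∎

## C. Proofs for the Cost

Split the run into *periods*, starting a new one whenever an edge reaches a milestone. There are at most $Cd\iota$ periods, and each boundary changes $\Phi$ by at most one. Periods in which some $\mathcal Q_x$ is empty contribute nothing else.

Fix any other period. Within it, the functions $V_i^\theta$ are fixed and prices only rise, so $\Phi_t$ is nonincreasing in $t$.

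*Epoch $j$ of $x$* consists of the times in the period at which $N_x=2^j$. Let $y_{x,j}\in[0,2]$ be the largest value of $\theta_xN_x/\Gamma$ over the maximizers of (3) at all pairs $(s,i)$ and all times in that epoch. The epoch contains at most $2^j$ visits to $x$. Hence, within the period,

$$\sum_t\theta^t_{x_t}\le\Gamma\sum_{x,j}y_{x,j}. \tag{6}$$

### C.1. Proof of Lemma 6.5

Fix $x$, and let $\Phi^{(j)}$ be the function (3) at the last time of epoch $j$. For every epoch except the first one in the period, put $G_j=\Phi^{(j-1)}-\Phi^{(j)}\ge0$.

Take a maximizer that attains $y_{x,j}$, at the pair $(s,i)$. At the end of epoch $j-1$, its price was smaller by at least $(1-2^{-1/2})\beta\sqrt{y_{x,j}}$. Therefore

$$G_j(s,i)\ge\beta\sqrt{y_{x,j}}/4 .$$

Lemma A.3 applies to each sequence $(V_l^\theta)_l$, and taking the maximum in (3) preserves its conclusion. So $|G_j(s,l)-G_j(s,l-1)|\le2S/l$. Since $G_j(s,0)=0$,

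$$G_j(s,i)^2\le\sum_{l=1}^i2G_j(s,l)\big(G_j(s,l)-G_j(s,l-1)\big)\le4S\sum_{s'}\sum_{l=1}^m\frac{G_j(s',l)}{l}.$$

For each pair $(s',l)$ we have $\sum_jG_j(s',l)\le1$. Summing over $j$, and adding 2 for the first epoch, gives

$$\sum_jy_{x,j}\le2+64S^2(1+\ln m)/\beta^2\le CS^2\iota/\beta^2 .$$

By (6), the bonuses in the period sum to at most $CX\Gamma S^2\iota/\beta^2$. By monotonicity, the changes of $\Phi$ in the period sum to at most $Sm\le CS\iota/\beta^2$. Multiplying by the number of periods proves the lemma. ∎

### C.2. Proof of Lemma 6.6

Fix a coordinate $x$ and a number $\rho\in(0,1/2]$. For $\theta\in(0,\infty)^X$, let $\theta^\flat$ be the vector $(1+\rho)\theta$ with its $x$-coordinate halved.

**Lemma C.1.** *Let $F:(0,\infty)^X\times[0,1]^S\to[0,1]$ be continuous and nondecreasing in $\theta$, and 1-Lipschitz in $u$. Suppose that $P(\theta,u,F(\theta,u))\equiv0$ for a nonzero real polynomial $P$ of degree at most $D$. Call $\theta$ critical if $F(\theta,u)\ge F(\theta^\flat,u)+\rho$ for some $u$.*

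*Then the critical points can be split into at most $C_0$ classes such that, for $\theta,\theta'$ in the same class,*
$$\theta'\le2\theta/\rho\ \text{ coordinatewise}\quad\Longrightarrow\quad\theta'_x\ge\rho^{C_0}\theta_x .$$
*The constant $C_0$ depends only on $X,S,D$.*

*Proof.* In this proof, $C_1$ denotes constants depending only on $X,S,D$. Write $P=\sum_\alpha\theta^\alpha P_\alpha(u,z)$. Let $c_\alpha$ be the largest absolute coefficient of $P_\alpha$, and let $M(\theta)=\max_\alpha c_\alpha\theta^\alpha>0$.

Put $\tau=\tau_0\rho^D$, where $\tau_0\in(0,1)$ is chosen below. Classify the points $\theta$ by their sets of dominant exponents,

$$\mathcal D=\{\alpha:\ c_\alpha\theta^\alpha\ge\tau M(\theta)\}.$$

At most $C_1$ such sets are possible. For each one, apply Lemma A.2 to $L=\operatorname{span}\{\alpha-\alpha':\alpha,\alpha'\in\mathcal D\}$. After scaling, we can fix one of the following, depending only on $\mathcal D$ and $x$:

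- (i) a vector $w\ge0$ in $L^\perp$ with $w_x=1$;
- (ii) a vector $\gamma\ge0$ in $L$ with $\gamma_x=1$.

*Case (i) contains no critical point.* Suppose $\theta$ is critical with witness $u_0$, and put $z_0=F(\theta,u_0)$. Consider all triples $(y,u,z)$ such that

- $y\in[1,1+\rho/3]^X$,
- $u$ lies in a fixed cube of side $\rho/3$ inside $[0,1]^S$ that contains $u_0$, and
- $z\in[z_0-2\rho/3,\ z_0-\rho/3]$.

Follow the curve $\theta(\lambda)=(\theta_ly_l2^{-\lambda w_l})_l$ for $\lambda\in[0,1]$. We have $\theta(0)\ge\theta$ and $\theta(1)\le\theta^\flat$, so

$$F(\theta(0),u)\ge z\ge F(\theta(1),u).$$

By continuity, $F(\theta(\lambda),u)=z$ for some $\lambda$. For this $\lambda$, we have $P(\theta(\lambda),u,z)=0$.

Along the curve, all dominant terms are multiplied by the same factor $2^{-\lambda\alpha\cdot w}\ge1/C_1$. The other terms have total absolute value at most $C_1\tau M(\theta)$. Hence the polynomial

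$$Q(y,u,z)=\sum_{\alpha\in\mathcal D}\theta^\alpha y^\alpha P_\alpha(u,z)$$

is bounded by $C_1\tau M(\theta)$ on an entire cube of side $\rho/3$ inside $[0,2]^{X+S+1}$.

Rescale this cube to the unit cube and use the equivalence of norms on polynomials of degree at most $D$. It follows that every coefficient of $Q$ has absolute value at most $C_1\rho^{-D}\tau M(\theta)=C_1\tau_0M(\theta)$. But $Q$ has a coefficient of absolute value $M(\theta)$. Choosing $\tau_0<1/C_1$ gives a contradiction.

*Case (ii).* For $\theta,\theta'$ in the class, let $v=\ln\theta-\ln\theta'$ coordinatewise. For $\alpha,\alpha'\in\mathcal D$ we have $|(\alpha-\alpha')\cdot v|\le2\ln(1/\tau)$. Since $\gamma\in L$, this gives $\gamma\cdot v\le C_1\ln(1/\rho)$.

If $\theta'\le2\theta/\rho$, every coordinate of $v$ is at least $-2\ln(1/\rho)$. Since $\gamma\ge0$ and $\gamma_x=1$, we conclude that $v_x\le C_1\ln(1/\rho)$. ∎

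**The lemma applies to one phase.** Fix a state $s$ and let $F(\theta,u)=(\mathcal J^\theta u)(s)$. Appendix A gives the required monotonicity, continuity and Lipschitz properties.

The graph of $F$ is defined by a first-order formula over the reals. This formula depends only on $S,A,B$ and $s$ if $\kappa$ and the endpoints of the intervals $I_e$ are treated as free variables. By the Tarski–Seidenberg theorem (Bochnak et al., 1998), it is equivalent to a Boolean combination of sign conditions on finitely many polynomials.

Substitute the actual parameter values, and let $P$ be the product of those polynomials that do not become identically zero. If $P$ were nonzero at a point of the graph, all signs would be constant near that point. The graph would then contain an open set, which is impossible. So $P$ vanishes on the graph, and its degree is at most $C_*$, whatever the parameter values.

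**A large bonus gives a critical point.** Let $\delta\in(0,1]$ and $\rho=\delta\,(\beta/(32Xm))^2$. Suppose that a maximizer $\theta$ of (3) at $(s,i)$ has $\theta_xN_x/\Gamma\ge\delta$. Then $i\ge1$. Define $\tilde\theta_l=\max\{\theta_l,\rho\Gamma/N_l\}$ for every triple $l$, so that

$$\rho\Gamma/N_l\le\tilde\theta_l\le2\Gamma/N_l. \tag{7}$$

Compare the price of $\tilde\theta^\flat$ with that of $\theta$.

- In coordinate $x$, the argument of $\varphi$ is multiplied by $(1+\rho)/2\le9/16$. This lowers the price by at least $\beta\sqrt\delta/4$.
- In every other coordinate, the argument rises by at most $2\rho$. This raises the price by at most $4\sqrt\rho$.

Optimality of $\theta$ and the inequality $\tilde\theta\ge\theta$ now give

$$V_i^{\tilde\theta}(s)-V_i^{\tilde\theta^\flat}(s)\ge\beta\sqrt\delta/4-4X\sqrt\rho\ge\beta\sqrt\delta/8\ge m\rho .$$

If $\mathcal J^{\tilde\theta}u-\mathcal J^{\tilde\theta^\flat}u<\rho$ held at every state for every $u$, then regularity and induction would make the left side smaller than $i\rho\le m\rho$. So $\tilde\theta$ is critical for the function $F$ of some state.

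**Counting epochs.** Choose one such point $\tilde\theta$ for each epoch $j$ with $y_{x,j}\ge\delta$. These points fall into at most $SC_0$ classes.

Counts only increase, so (7) shows that a later point $\tilde\theta'$ satisfies $\tilde\theta'\le2\tilde\theta/\rho$. If the two points share a class, Lemma C.1 and (7) show that their counts $N_x$ differ by a factor of at most $2\rho^{-C_0-1}$. Therefore

$$\#\{j:\ y_{x,j}\ge\delta\}\le C_*\ln(1/\rho)\le C_*\big(\iota+\ln(1/\delta)\big).$$

Summing over $\delta=1,\frac12,\frac14,\dots$ gives $\sum_j\sqrt{y_{x,j}}\le C_*\iota$.

Within the period, $\Phi$ changes only when some $N_x$ doubles. At the end of epoch $j$ of $x$, each old maximizer becomes more expensive by at most $2\sqrt{y_{x,j}}$. So $\Phi$ changes by at most this amount. Together with (6), this bounds the cost of the period by $C_*\Gamma\iota\le C_*\iota^2$. There are at most $Cd\iota$ periods, which proves Lemma 6.6. ∎

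## D. Proofs for the Lower Bounds

### D.1. A Common Search Argument

Let $R=\lceil\ln H\rceil$ and $n=\lceil\sqrt H\rceil$. Let $M$ be the largest integer with $nR^{4M+2}\le H$, and put $\ell=\lfloor\log_2M\rfloor-4$. For large $H$,

$$\ell=\Theta(\log\log H),\qquad 17\ell/R\le1/16,\qquad R^{4M+2}\le n .$$

In both constructions, $s_0$ moves to one of $g\ge cS$ copies of a gadget, chosen uniformly. Each copy has an independent uniform index $j\in[M]$, which affects only certain *hidden* transitions. The state $z$ is absorbing. Unspecified rewards are zero, and unspecified probability mass stays at the current state. Spare states are unreachable, and spare actions duplicate action 0.

During a visit to a copy, the learner makes at most $J$ *queries*, where $J=1$ in the first construction. Let $\ell_0=\lfloor\ell/J\rfloor$. If $\ell_0=0$, a minimax opponent gives the claimed bound, so assume $\ell_0\ge1$.

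We will verify that each copy has value at least $1/4$, and that the following hold during its first $\ell_0$ visits, up to the first hit.

1. A query is a *hit* for at most one index $j$. Otherwise its answer is *low* or *high*, and the opponent's behavior depends on $j$ only through these answers.
2. A query that is not a hit is *spoiled* with conditional probability at most $17/R$. Hidden transitions occur only after a hit or as part of a spoiled query.
3. A visit with no hit and no spoiled query has return zero.

After these visits, the opponent plays a minimax policy in that copy.

These properties imply the theorems. Condition on the sequence of copies and on the indices of all copies but one. Consider an ideal experiment in which the hidden transitions of the remaining copy are replaced by staying in place.

Fix all randomness other than $j$. Up to the first hit, the learner's first $\ell$ queries in this copy form a binary decision tree with fewer than $2^\ell$ nodes. So a hit occurs with probability at most $2^\ell/M\le1/16$.

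The real and ideal experiments can be coupled to agree until the first hit or spoiled query. In the real experiment, the first $\ell_0$ visits therefore contain a hit or a spoiled query with probability at most $1/16+17\ell/R\le1/8$. Returns are at most one, so each of these visits has expected regret at least $1/8$. Later visits have nonnegative expected regret.

By Markov's inequality, episode $k$ is among the first $\ell_0$ visits to its copy with probability at least $1-(k-1)/(g\ell_0)$. The regret, averaged over the indices, is thus at least $c\min\{K,g\ell_0\}$. Some choice of indices attains this bound.

### D.2. Proof of Theorem 6.2

Two shared states $z^+$ and $z^-$ pay $1/2$ and $-1/2$, respectively, and then move to $z$. There are $g=\lfloor(S-4)/4\rfloor$ copies. A copy with index $j$ has time scale $T_j=nR^{4j}$ and four states.

- **Wait** (the entry state). Action $a=0$ stays, and $a=1$ moves to Choose.
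- **Choose.** Action $b=0$ pays $1/4$ and moves to $z$. Action $b=1$ moves to Race. Action $b=2$ pays $1/2$ and moves to Guard.
- **Race.** A hidden transition moves to $z^+$ with probability $1/T_j$.
- **Guard.** For $a,b\in\{0,1\}$, the game moves to $z^-$ with probability $(a+b)/n$. A hidden transition moves to $z$ with probability $abq_j$, where $q_j=16T_j/n^2\le16/R^2$.

Every trajectory has $\sum_h|r_h|\le1$. At step $h$, call $t=H-h$ the *time left*. A move into $z^\pm$ is paid exactly when it is made with $t\ge1$.

**The value is at least $1/4$.** The learner leaves Wait so that Race or Guard would begin with time left $T_j$. Race then succeeds with probability at least $1-1/e>1/2$.

In Guard, the learner plays $a=1$ independently with probability $\pi=n/(4T_j)$. The hidden transition occurs at most once, so $\pi q_j\,\mathbb E\sum b\le1$, where the sum runs over the steps in Guard. The probability of being charged $-1/2$ is therefore at most

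$$\frac{\pi T_j}{n}+\frac1{n\pi q_j}=\frac12 .$$

So each choice of the opponent yields an expected return of at least $1/4$.

**The opponent.** The learner's query is the time left $t$ at the step after Choose. It is low if $t<T_j/R^2$, high if $t\ge R^2T_j$, and a hit otherwise. The hit windows of different indices are disjoint.

The opponent answers a hit with $b=0$, a low query with Race, and a high query with Guard. In Guard, with time left $t'$, it plays $b=1$ with probability $n/\max\{n,t'\}$. This is a fixed Markov policy, and it satisfies property 1.

A low query is spoiled if the hidden transition in Race occurs. This has probability at most $(t+1)/T_j\le1/R^2$.

A high query is spoiled unless Guard moves to $z^-$ while $t'>RT_j$. At each such step, this move has probability at least $1/t'$. So the game is still in Guard at time left $RT_j$ with probability at most

$$\prod_{t'=RT_j+1}^{t}\Big(1-\frac1{t'}\Big)=\frac{RT_j}{t}\le\frac1R .$$

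At the same steps, given $a$, the hidden transition has probability $aq_jn/t'\le(16/R)(a/n)$. This is at most $16/R$ times the probability of moving to $z^-$. Its total probability over these steps is therefore at most $16/R$. This proves property 2.

An unspoiled low or high query has return zero, and so does a visit without a query. This proves property 3.

Finally, this policy holds every learner to an expected return of at most $\max\{1/4,17/R\}=1/4$. It is therefore minimax, and the opponent can use it in every episode. ∎

### D.3. Proof of Theorem 6.3

A shared state $z^+$ pays 1 and moves to $z$. Each of the $g=S-3$ copies is a single state. A move from it to $z^+$ is a *win*, and a move to $z$ is a *loss*. Let $\pi_j=R^{-4j}\ge R^2/n$. The learner has actions $a\in\{0,1\}$, and the opponent has three actions.

- **Pause.** A win occurs with probability $1/H$.
- **Throw.** If $a=1$, a loss occurs. If $a=0$, a hidden win occurs with probability $2\pi_j$.
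- **Hold.** A loss occurs with probability $1/n$. If $a=1$, a hidden win occurs with probability $1/(n\pi_j)$.

**The value is at least $1/4$.** Suppose the learner plays $a=1$ with probability $\pi_j$ at every step. Against each opponent action, a win is at least as likely as a loss and has probability at least $1/H$. So the value is at least $\frac12\big(1-(1-1/H)^{H-2}\big)\ge1/4$.

**The opponent.** A query is made on arrival in the copy, and after each later announcement made while in the copy. The query is a median $\bar\pi$ of the announced probabilities of $a=1$ over the next $2nR$ steps. The opponent responds with a plan for those steps.

- If $\bar\pi\ge R^2\pi_j$ (high), it throws at the first $nR$ steps whose announced probability is at least $\bar\pi$, and pauses at the others.
- If $\bar\pi<\pi_j/R^2$ (low), it holds at the first $nR$ steps whose announced probability is at most $\bar\pi$, and pauses at the others.
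- Otherwise the query is a hit.

A new announcement replaces the plan. A query is spoiled if a win occurs during its plan, or if the plan is completed without a loss. After a hit or a spoiled query, the opponent pauses for the rest of the visit and no further queries are counted. The plans occupy at most $2nRJ<H-1$ steps, since $J\le\ell$. Properties 1 and 3 follow.

At every planned throw or hold, a loss has probability at least $1/n$, and a hidden win is at most $2/R^2$ times as likely as a loss. A query is therefore spoiled with probability at most

$$\frac2{R^2}+\frac{2nR}{H}+\Big(1-\frac1n\Big)^{nR}\le\frac{17}{R}$$

for large $H$. This proves property 2, and Section D.1 completes the proof. ∎
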